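# Minimax Perception-Based Optimization of Stable Systems When Images Do Not Determine the State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback optimization with learned perception is usually analyzed under the assumption that each image determines the state. We drop this assumption and ask how accurately the optimizer can then be tracked. The plant is exponentially stable, with a known steady-state map and unknown transients. Each frame returns known features of the state with error at most $\varepsilon$, and an unknown disturbance drifts. Performance is the worst-case asymptotic peak error of a deterministic controller. For Lipschitz data, in the limit of slow drift and at all but countably many $\varepsilon$, we prove that one rule is minimax optimal: keep probing every input that is nearly optimal for all unrefuted disturbances. A mountain-pass formula gives the optimal error within a factor of 3. For analytic data with an identifiable optimizer and sufficiently slow drift, the error is of order $\varepsilon^\alpha$ with $\alpha$ rational. For waypoint tracking with $n$ states, $m$ inputs and $p$ generic features, $\alpha\ge 1/(\nu+1)$, where $\nu$ is the least nonnegative integer with $p\binom{m+\nu}{m}\ge 2n$. On an open set of feature maps, no controller improves this exponent.

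## 1. Introduction

A camera often reports less than the state. A network may return a range but no bearing, or a few features of a scene with many degrees of freedom. A controller that must hold a plant near an optimal equilibrium then faces a conflict. If it stays still, the disturbance can move the optimizer without changing the readings. If it moves in order to find out, it leaves the optimizer. This paper determines the cost of that conflict.

Feedback optimization steers a stable plant to the solution of a steady-state problem (Colombino et al., 2020; Belgioioso et al., 2021). Cothren, Bianchin, Dean and Dall'Anese (2022), our starting point, close this loop through sampled images and give a tracking bound that is linear in the perception error. Like Dean and Recht (2021), they need each image to determine the signal that is fed back. Bianchin and Van Scoy (2025) allow partial measurements, assuming detectability of the linearized plant and disturbance model. Model-free methods probe the plant and evaluate the cost (He et al., 2022; Robert and Bianchin, 2026). General results on regulation from partial observations (Sontag, 1981; Shim and Teel, 2003) are qualitative. We know of no result that gives the best achievable tracking error for a general feature map.

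For stable plants with a known steady-state map, we make four contributions.

1. We give a controller that is minimax optimal in the limit of slow drift, at all but countably many error levels (Theorem 1).
2. We compute its error in that limit within a factor of 3, with no convexity of the cost and no dependence of this factor on dimension (Theorem 2).
3. For analytic data with an identifiable optimizer, we prove a power law, valid for drift rates up to a logarithmic factor below the perception error (Theorem 3).
4. For waypoint tracking, we find the best exponent that generic features guarantee (Theorem 4).

Several ingredients are classical. Our estimator is a set-membership filter (Bertsekas and Rhodes, 1971). Probing only certified inputs recalls safe exploration (Sui et al., 2015). The failure of identification at an operating point is known from adaptive control (Borkar and Varaiya, 1979). Our formula modifies the two-point modulus of Donoho and Liu (1991): the available experiments shrink with the target accuracy, and the two points must be reachable by undetected drift. The dimension count follows Whitney (1944) and Takens (1981).

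## 2. Problem Formulation

*Notation.* $B[v,r]$ is the closed Euclidean ball. An $\eta$-net of a set is a finite subset within distance $\eta$ of each of its points. The positive constants $c,C$ may change from line to line. They never depend on $r,\varepsilon,\rho$ or $\tau$.

Consider a plant
$$\dot x=f(x,u,w),\qquad x(0)\in\mathcal X_0,$$
with state $x\in\mathbb R^n$, input $u\in\mathcal U\subset\mathbb R^m$ and unknown disturbance $w\in\mathcal W$. The field $f$ is locally Lipschitz, and $\mathcal X_0$ is nonempty, bounded and open. A measured signal $\theta(t)\in\Theta$ parametrizes the cost.

**Assumption 1.** The sets $\mathcal U,\mathcal W,\Theta$ are compact, convex and finite-dimensional, and $\mathcal U$ has nonempty interior. The signals $w$ and $\theta$ are $\rho$-Lipschitz, with $0<\rho\le 1/3$.

**Assumption 2.** There are a Lipschitz map $h$ and constants $M\ge1$, $a>0$ such that, whenever the input equals $u$ on $[s,t)$,
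$$\|x(t)-h(u,w(t))\|\le M\big(e^{-a(t-s)}\|x(s)-h(u,w(s))\|+\rho\big).\tag{1}$$

This is a global, linear-gain form of the stability estimate used by Cothren et al. (2022). We do not require $h$ to be additive in $u$ and $w$.

### 2.1 Generative and Feature Maps

Images $q(x(k\tau))$ arrive with period $\tau>0$. A network, trained to predict a feature vector $g(x)\in\mathbb R^p$, converts them into readings $y_k$.

**Assumption 3.** The map $g$ is locally Lipschitz, and $\|y_k-g(x(k\tau))\|\le\varepsilon$ for all $k$, where $\varepsilon>0$.

Full-state perception is the case $g(x)=x$. We write $G(u,w):=g(h(u,w))$.

### 2.2 Minimax Regulation to Solutions of an Optimization Problem

The target is
$$u^*(w,\theta):=\arg\min_{u\in\mathcal U}\ \phi(u,\theta)+\psi(h(u,w),\theta).$$

**Assumption 4.** The minimizer is unique, and $u^*$ is Lipschitz.

Let $L\ge1$ be a Lipschitz constant of $h$, $G$ and $u^*$ in each argument.

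A *controller* is any deterministic rule that maps $(y_i,\theta(i\tau))_{i\le k}$ to an input $u_k\in\mathcal U$, held on $[k\tau,(k+1)\tau)$. It may use all the data above except $f$, $x(0)$ and the signal $w$. A *scenario* is a choice of plant, initial state, signals and perception errors satisfying Assumptions 1–3.

**Problem 1 (Minimax tracking).** Determine
$$\mathcal E(\varepsilon,\rho):=\inf_{\text{controllers}}\ \limsup_{t\to\infty}\ \sup_{\text{scenarios}}\ \|u(t)-u^*(w(t),\theta(t))\|,$$
and find a controller that attains it.

The function $\mathcal E$ is nondecreasing in both arguments. We set $\mathcal E_0(\varepsilon):=\lim_{\rho\downarrow0}\mathcal E(\varepsilon,\rho)$. Here the class of plants is fixed: it consists of those satisfying (1) for every drift rate.

**Remark 1 (Probing cannot stop).** Suppose that $G(v,w)=G(v,w')$ at $v=u^*(w,\theta)\ne u^*(w',\theta)$. An input-to-state stability bound forces a controller started at the optimum for $w$, with exact readings and constant signals, to keep the input $v$. Started with input $v$ at the equilibrium for $w'$, it receives the same readings and stays at the wrong input. Thus no controller satisfies a bound of the form given by Cothren et al. (2022).

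## 3. Perception-Based Regulation by Safe Sweeping

To *probe* an input is to hold it for a time $T\in\tau\mathbb N$ and then take a reading. We require $Me^{-aT}\le1/2$.

Let $b_i$ be the distance from the state to the new equilibrium when the $i$th probe starts. By (1),
$$b_{i+1}\le b_i/2+M\rho+L\cdot(\text{size of the input jump}).\tag{2}$$
Hence the state is bounded. There is therefore a constant $C_0$ such that a probe of $u$ ending at time $t$ returns $G(u,w(t))$ with error at most $\varepsilon+C_0(e^{-aT}+\rho)$.

The controller uses a radius $R$ and finite grids $\mathcal N_0,\mathcal N\subset\mathcal U$. Let $N$ bound both $|\mathcal N_0|$ and the number of points of $\mathcal N$ in any ball of radius $R$. Define
$$d:=\rho NT,\qquad \bar\varepsilon:=\varepsilon+C_0(e^{-aT}+\rho)+Ld.$$

> **Algorithm 1 (Safe sweeping).** Set $S_{-1}=\mathcal W$ and $P_0=\mathcal N_0$. In round $j=0,1,\dots$, starting at time $t_j$:
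>
> 1. Record $\theta_j=\theta(t_j)$. Probe every $u\in P_j$, obtaining $y_j(u)$.
> 2. Keep the unrefuted disturbances:
> $$S_j=\{w\in\mathcal W:\ \operatorname{dist}(w,S_{j-1})\le d,\ \ \|y_j(u)-G(u,w)\|\le\bar\varepsilon\ \ \forall u\in P_j\}.$$
> 3. Collect the inputs that are acceptable for all of them:
> $$P_{j+1}=\{u\in\mathcal N:\ \|u-u^*(w,\theta_j)\|\le R\ \ \forall w\in S_j\}.$$
>
> If $P_{j+1}$ is empty, the algorithm *stalls* and holds its input.

A round lasts at most $NT$, so $w(t_j)\in S_j$ by induction. During round $j+1$, both signals are within $2d$ of their values at $t_j$. If the algorithm never stalls, then
$$\|u(t)-u^*(w(t),\theta(t))\|\le R+4Ld\qquad\text{for all }t\ge NT.\tag{3}$$
By (1) and (2), the state is then eventually within $C(R+d+\rho)$ of the optimal equilibrium. It remains to find how small $R$ can be.

## 4. Optimality and Tracking Analysis

Assumptions 1–4 hold throughout. The proofs are in Appendix A.

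**Theorem 1 (Optimality of safe sweeping).** *Let $R>\mathcal E_0(\varepsilon')$ for some $\varepsilon'>\varepsilon$. There are a grid $\mathcal N=\mathcal N_0$ and a hold time $T$ such that, for all sufficiently small $\rho$, Algorithm 1 with radius $R$ never stalls. Its error is then at most $R+O(\rho)$.*

A monotone function has only countably many discontinuities. At every other $\varepsilon$, Algorithm 1 therefore comes arbitrarily close to $\mathcal E_0(\varepsilon)$.

To compute this value, consider triples $\pi=(w,w',\theta)$, which describe two competing explanations of the readings. Let $\Omega(v,r):=\mathcal U\cap B[v,r]$, and define
$$\Delta_\pi(u):=G(u,w)-G(u,w'),\qquad \operatorname{sep}(\pi):=\|u^*(w,\theta)-u^*(w',\theta)\|,$$
$$D_r(\pi):=\max_{u\in\Omega(u^*(w,\theta),r)}\|\Delta_\pi(u)\|,\qquad D_\infty(\pi):=\max_{u\in\mathcal U}\|\Delta_\pi(u)\|.$$
Thus $D_r$ is the largest discrepancy that a controller can expose while keeping its error at most $r$. The *pass height* is
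$$\mu(r):=\frac12\inf_\gamma\ \max\Big\{D_\infty(\gamma(0)),\ \max_{0\le s\le1}D_r(\gamma(s))\Big\}.\tag{4}$$
The infimum is over continuous paths $\gamma$ in $\mathcal W\times\mathcal W\times\Theta$ with $\operatorname{sep}(\gamma(1))\ge2r$, and $\inf\emptyset=\infty$. A low path starts from two disturbances that no probe can distinguish. It then pulls their optimizers apart without being noticed.

**Theorem 2 (Mountain-pass formula).** *For every $r>0$ and $\tau>0$:*

*(i) if $\varepsilon>\mu(r)$, then $\mathcal E(\varepsilon,\rho)\ge r$ for every $\rho>0$;*

*(ii) if $\varepsilon<\mu(r)$, then $\mathcal E_0(\varepsilon)\le3r$.*

With $r_*(\varepsilon):=\sup(\{0\}\cup\{r:\mu(r)<\varepsilon\})$, the theorem gives
$$r_*(\varepsilon)\le\mathcal E_0(\varepsilon)\le 3\,r_*(\varepsilon+).$$
The lower bound holds even if the perception error is a fixed smooth function of the state.

For analytic data, a bounded number of probes per round suffices. This gives a quantitative range of drift rates. Put
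$$\delta:=\varepsilon+\rho\big(\tau+\log(1/\rho)\big).$$
Call the optimizer *identifiable* if $D_\infty(\pi)=0$ implies $\operatorname{sep}(\pi)=0$.

**Theorem 3 (Power law).** *Suppose that $G$ is real analytic near $\mathcal U\times\mathcal W$, that $\mathcal U,\mathcal W,\Theta$ and the graph of $u^*$ are subanalytic, and that $\operatorname{sep}\not\equiv0$.*

*(i) If the optimizer is not identifiable, then $\inf_{\varepsilon,\rho>0}\mathcal E(\varepsilon,\rho)>0$.*

*(ii) If it is identifiable, then $\mu(r)\sim cr^{1/\alpha}$ as $r\downarrow0$, for a rational $\alpha\in(0,1]$. For all sufficiently small $\delta$,*
$$c\,\varepsilon^\alpha\le\mathcal E(\varepsilon,\rho)\le C\,\delta^\alpha.\tag{5}$$
*Algorithm 1 attains the upper bound with $N$ independent of $\varepsilon,\rho,\tau$.*

The two sides of (5) have the same order whenever $\rho(\tau+\log(1/\rho))=O(\varepsilon)$. The subanalyticity conditions hold, for example, when the sets are balls or polytopes and $h,\phi,\psi$ are analytic.

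In the setting of Cothren et al. (2022), $g$ is the identity, $h=h_u(u)+h_w(w)$, and $u^*$ is a Lipschitz function of $h_w(w)$. Then $D_r\ge c\operatorname{sep}$, and Theorem 2 recovers an error linear in $\varepsilon$.

**Remark 2 (All exponents occur).** Take $\mathcal U=\mathcal W=[0,1]$, $h=(u,w)$, $g=x_2^i$, $\phi=0$ and $\psi=(x_1-x_2^j)^2$, with integers $i\ge j\ge1$. Then $\mu(r)=\frac12(2r)^{i/j}$ for $r\le1/2$, so $\alpha=j/i$.

## 5. Application to Waypoint Tracking with Few Features

We now ask how many outputs the network needs. Let $1\le m\le n$, and write $x^{\rm a}$ for the first $m$ coordinates of $x$. These coordinates are actuated and must follow a waypoint $\theta$, while the disturbance shifts the whole state:
$$h(u,w)=(u,0)+w,\qquad \phi=0,\qquad \psi=\|x^{\rm a}-\theta\|^2.\tag{6}$$
Let $\mathcal W\subset\mathbb R^n$ and $\Theta\subset\mathbb R^m$ be the closed unit balls, and let $\mathcal U=B[0,2]$. Then $u^*=\theta-w^{\rm a}$.

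**Theorem 4 (Features versus accuracy).** *Consider (6) with real analytic feature maps $\mathbb R^n\to\mathbb R^p$. Let $\nu$ be the least nonnegative integer with*
$$p\binom{m+\nu}{m}\ge2n.$$
*The following hold for sufficiently small $\delta$, with constants and thresholds depending on $g$.*

*(i) For every $g_0$ and almost every polynomial map $Q$ of degree at most $2\nu+3$, the features $g=g_0+Q$ give $\mathcal E\le C\delta^{1/(\nu+1)}$.*

*(ii) On a nonempty $C^{\nu+1}(\mathcal W)$-open set of feature maps, $\mathcal E\ge c\,\varepsilon^{1/(\nu+1)}$. If $p<n$, this set can be chosen so that $\mathcal E\ge c\,(\varepsilon+\rho\tau)^{1/(\nu+1)}$.*

*(iii) If $p<m$, every feature map gives $\mathcal E\ge c\sqrt\varepsilon$. The single feature $g=\|x^{\rm a}\|^2$ gives $\mathcal E\le C\sqrt\delta$.*

| Inputs | Features | Best exponent guaranteed by generic features |
|---|---|---|
| any $m$ | $p\ge2n$ | $1$ |
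| $m=n$ | $2\le p<2n$ | $1/2$ |
| $m=n\ge2$ | $p=1$ | $1/3$ |
| $m=1$ | any $p$ | $1/\lceil 2n/p\rceil$ |

For a fully actuated vehicle, one generic number per frame thus gives error $O(\delta^{1/3})$ in every dimension. For $p<n$, parts (i) and (ii) also match in the drift rate and the frame period, up to the logarithm in $\delta$.

The loss in the exponent is caused by the possibility of drift. If $w$ were known to be constant, one initial sweep would give error $O(\varepsilon)$ for the features in (i), because the proof shows that $D_\infty\ge c\|w-w'\|$. The lower bound in (ii) holds at every positive drift rate.

## 6. Conclusion

For stable plants with a known steady-state map, we identified a controller that is minimax optimal under slow drift and computed its error within a factor of 3, except at countably many error levels. For analytic models we obtained the optimal exponent. We do not address the cost of computing the sets $S_j$. The sharp dependence on faster drift remains open outside the case covered by Theorem 4(ii).

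## Appendix A. Proofs

### A.1 Preliminary lemmas

Fix $x_\circ\in\mathcal X_0$. A *record* consists of a signal $\theta$, readings $y_0=g(x_\circ),y_1,\dots,y_K$ supplied to a controller, and its responses $u_0,\dots,u_K$.

**Lemma 1 (Realizing a record).** *Suppose that $w,\theta$ satisfy Assumption 1 and*
$$\|y_k-G(u_{k-1},w(k\tau))\|<\varepsilon,\qquad 1\le k\le K.$$
*Then some scenario with these signals produces the record. Its perception error can be taken to be a smooth function of the state.*

*Proof.* Drive the plant $\dot x=-b(x-h(u,w))$ with the recorded inputs. Its state stays in the convex hull of $\mathcal X_0\cup h(\mathcal U\times\mathcal W)$. While $u$ is constant,
$$\|x(t)-h(u,w(t))\|\le e^{-b(t-s)}\|x(s)-h(u,w(s))\|+L\rho/b.$$
Thus (1) holds for $b\ge\max\{a,L\}$. For large $b$ and all $x(0)$ near $x_\circ$, we have $\|y_k-g(x(k\tau))\|<\varepsilon$ for $0\le k\le K$.

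Moreover, $x(k\tau)-e^{-bk\tau}x(0)$ does not depend on $x(0)$. Hence these $K+1$ states are distinct for all but finitely many $x(0)$. Interpolate the required errors by bump functions with disjoint supports. ∎

Let $\Lambda=\operatorname{diam}\mathcal U$, and choose $c_0>0$ such that $\mathcal U$ contains a ball of radius $c_0\Lambda$.

**Lemma 2 (Small sets of inputs).** *Let $v\in\mathcal U$, $0<r\le\Lambda$ and $\Omega=\Omega(v,r)$.*

*(a) The set $\Omega$ contains a ball of radius $c_0r$. If $\mathcal N$ is an $\eta$-net of $\mathcal U$ with $\eta\le c_0r$, every point of $\Omega$ is within $2\eta/c_0$ of $\mathcal N\cap\Omega$.*

*(b) For a smooth map $\Delta$, put $M_j=r^j\max_\Omega\|\nabla^j\Delta\|$. For each $\ell$ there is $C_\ell$, independent of $\Delta,v,r$, such that*
$$M_0+\dots+M_\ell\le C_\ell(M_0+M_{\ell+1}).\tag{7}$$

*Proof.* (a) By convexity, $v+(r/\Lambda)(\mathcal U-v)\subset\Omega$. For $u\in\Omega$, the set $u+\frac{\eta}{c_0r}(\Omega-u)$ lies in $\Omega$ and has diameter at most $2\eta/c_0$. It contains $u$ and a closed ball of radius $\eta$, hence a point of $\mathcal N$.

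(b) Let $P$ be the Taylor polynomial of $\Delta$ of degree $\ell$ at $v$. On $\Omega$, we have $r^j\|\nabla^j(\Delta-P)\|\le M_{\ell+1}$ for $j\le\ell$. Rescale the inner ball from (a) to the unit ball. Equivalence of norms on polynomials gives $r^j\max_\Omega\|\nabla^jP\|\le C\max_\Omega\|P\|$. These two estimates imply (7). ∎

Each $w\in S_j$ has *ancestors* $\omega_i\in S_i$, $0\le i\le j$, with $\omega_j=w$ and $\|\omega_{i+1}-\omega_i\|\le d$. This follows from the definition and compactness of the sets $S_i$.

### A.2 Proof of Theorem 1

Choose $\rho'>0$, $R'<R$ and a controller $\mathcal C$ whose error is at most $R'$ from some frame $K$ onward, in every scenario with parameters $(\varepsilon',\rho')$.

Let $\mathcal N=\mathcal N_0$ be an $\eta$-net, and let $[v]$ be a grid point nearest to $v$. Choose $\eta$ small, then $T$ large, then $\rho$ small, so that
$$\eta\le R-R',\qquad \bar\varepsilon+L\eta<\varepsilon',\qquad d\le\rho'\tau.$$

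(*Part 1: A simulated record.*) We use the readings of Algorithm 1 to build a record for $\mathcal C$, whose responses we denote by $v_k$. Put $j(k)=\max\{0,k-K\}$. At frame $k$, supply the parameter $\theta_{j(k)}$. Supply the reading $g(x_\circ)$ if $k=0$, and $y_{j(k)}([v_{k-1}])$ otherwise. Since $P_0=\mathcal N$, the record is defined through frame $K$.

(*Part 2: Induction.*) Suppose that the record is defined through frame $K+j$. Take any $w\in S_j$, with ancestors $\omega_i$. Interpolate the values $\omega_{j(k)}$ and $\theta_{j(k)}$ linearly between frames, and hold them constant after frame $K+j$. The resulting signals are $\rho'$-Lipschitz, and
$$\|y_{j(k)}([v_{k-1}])-G(v_{k-1},\omega_{j(k)})\|\le\bar\varepsilon+L\eta<\varepsilon'.$$
By Lemma 1 and the guarantee of $\mathcal C$,
$$\|v_{K+j}-u^*(w,\theta_j)\|\le R'.$$

The response $v_{K+j}$ does not depend on the choice of $w\in S_j$. Hence $[v_{K+j}]\in P_{j+1}$. The algorithm does not stall, and its next round supplies the reading needed to extend the record. The error bound follows from (3). ∎

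### A.3 Proof of Theorem 2

(*Part 1: Lower bound.*) Choose a path $\gamma$ for which the maximum in (4) is less than $2\varepsilon$. Suppose that some controller has error less than $r$ at all times $t\ge K\tau$, in all scenarios.

Set $\pi_k=\gamma(0)$ for $k\le K$. Choose further points $\pi_k=(w_k,w_k',\theta_k)$ along $\gamma$, ending at $\pi_{K'}=\gamma(1)$, so that each component moves by at most $\rho\tau$ per step. Linear interpolation gives admissible signals $w,w',\theta$. Supply the readings $y_0=g(x_\circ)$ and
$$y_{k+1}=\tfrac12\big(G(u_k,w_{k+1})+G(u_k,w'_{k+1})\big).$$

We claim that both $w$ and $w'$ satisfy the hypothesis of Lemma 1 through frame $K'$. Through frame $K$, this follows from $D_\infty(\gamma(0))<2\varepsilon$.

Suppose that the claim holds through frame $k\ge K$. Apply the controller's guarantee on $[k\tau,(k+1)\tau)$ to the scenario with disturbance $w$. By continuity, $\|u_k-u^*(w_{k+1},\theta_{k+1})\|\le r$. The next mismatch is therefore at most $D_r(\pi_{k+1})/2<\varepsilon$ for both signals. This proves the claim.

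Consequently, $u_{K'}$ is at distance less than $r$ from two points that are at least $2r$ apart. This contradiction proves (i).

(*Part 2.a: Continuity of $D_r$.*) Suppose that the components of $\pi$ and $\tilde\pi$ differ by at most $d$ each. The centers $v,\tilde v$ of the corresponding balls differ by at most $2Ld$. For $\tilde u\in\Omega(\tilde v,r)$, the projection of $\tilde u+v-\tilde v$ onto $\mathcal U$ lies in $\Omega(v,r)$, within $2Ld$ of $\tilde u$. Thus
$$D_r(\tilde\pi)\le D_r(\pi)+6L^2d.\tag{8}$$

(*Part 2.b: A criterion for not stalling.*) Take $R=3r$. Suppose that $\mathcal N$ meets every $\Omega(v,r)$ with $v\in\mathcal U$, and that a number $\lambda$ has the following properties for every $\pi$.

- (A) If $\|\Delta_\pi\|\le2(\bar\varepsilon+Ld)$ on $\mathcal N\cap\Omega(u^*(w,\theta),r)$, then $D_r(\pi)\le2\lambda$.
- (B) If the same bound holds on $\mathcal N_0$, then $D_\infty(\pi)\le2\lambda$.
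- (C) $\lambda+3L^2d<\mu(r)$.

We prove by induction that
$$\operatorname{sep}(w,w',\theta_j)<2r\qquad\text{for all }w,w'\in S_j.\tag{9}$$
By the triangle inequality, (9) implies
$$\mathcal N\cap\Omega(u^*(w,\theta_j),r)\subset P_{j+1}\qquad\text{for all }w\in S_j,\tag{10}$$
so the algorithm does not stall.

Assume (9) for all earlier rounds. Take $w,w'\in S_j$, with ancestors $\omega_i,\omega_i'$, and put $\pi_i=(\omega_i,\omega_i',\theta_i)$. Both $\omega_0$ and $\omega_0'$ fit the readings of round 0. Hence (B) gives $D_\infty(\pi_0)\le2\lambda$.

For $i<j$, both $\omega_{i+1}$ and $\omega'_{i+1}$ fit the readings on $P_{i+1}$. Therefore $\|\Delta_{\pi_i}\|\le2\bar\varepsilon+2Ld$ on $P_{i+1}$. By (10) for round $i$ and (A), we obtain $D_r(\pi_i)\le2\lambda$.

By (8), the polygonal path through $\pi_0,\dots,\pi_j$ satisfies $D_r\le2\lambda+6L^2d$. For $j=0$, this is a constant path. If $\operatorname{sep}(\pi_j)\ge2r$, the path is admissible in (4), contradicting (C). This proves (9).

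(*Part 2.c: Choice of parameters.*) Claim (ii) is trivial for $r>\Lambda$. Otherwise, let $\mathcal N=\mathcal N_0$ be an $\eta$-net with $\eta\le c_0r$. Each $\Delta_\pi$ is $2L$-Lipschitz. Lemma 2(a), applied with radii $r$ and $\Lambda$, gives (A) and (B) with
$$\lambda=\bar\varepsilon+Ld+2L\eta/c_0.$$
Since $\varepsilon<\mu(r)$, condition (C) holds after choosing $\eta$ small, then $T$ large, then $\rho$ small. Now (3) gives $\mathcal E_0(\varepsilon)\le3r$. ∎

### A.4 Proof of Theorem 3

If the optimizer is not identifiable, a constant path shows that $\mu(r)=0$ for some $r>0$. Theorem 2(i) then proves (i). Assume identifiability from now on.

(*Part 1.a: Bounds on $\mu$.*) If $D_r(\pi)=0$, then $\Delta_\pi$ vanishes on a ball. By analyticity it vanishes on $\mathcal U$, so $\operatorname{sep}(\pi)=0$. Thus $D_r$ is positive on the compact set $\{\operatorname{sep}\ge2r\}$. It is continuous by (8), and hence $\mu(r)>0$.

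Next, take a triple with $\operatorname{sep}=\sigma>0$. For small $r$, divide the segment from $w$ to $w'$ into $\lfloor\sigma/(2r)\rfloor$ equal parts. The endpoints of some part have separation at least $2r$ and distance $O(r)$. A constant path gives
$$0<\mu(r)\le Cr.\tag{11}$$
The upper bound does not use identifiability.

(*Part 1.b: Rationality.*) We use three standard facts about globally subanalytic sets (van den Dries and Miller, 1996).

- They include the compact subanalytic sets and are closed under first-order definitions.
- They admit finite cell decompositions whose nonempty fibers are connected, and their connected components are path connected.
- A positive function of this class on $(0,r_0)$ is asymptotic at $0$ to $cr^\beta$, with $\beta$ rational.

Decompose $\{(r,s,\pi):D_r(\pi)\le2s\}$ into cells. Whether the fiber of one cell over $(r,s)$ meets the closure of the fiber of another is a first-order condition. There are finitely many cells. Hence it is also a first-order condition that two triples lie in the same component of $\{D_r\le2s\}$.

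Now $\mu(r)$ is the infimum of those $s$ for which one component meets both $\{D_\infty\le2s\}$ and $\{\operatorname{sep}\ge2r\}$. Thus $\mu$ is globally subanalytic near $0$, and $\mu(r)\sim cr^\beta$. By (11), $\beta\ge1$. Put $\alpha=1/\beta$. Theorem 2(i) gives the lower bound in (5).

(*Part 2.a: A uniform Bernstein inequality.*) Inequalities of the following kind are known for analytic families (see Roytwarf and Yomdin, 1997); we prove the version needed here. In the notation of Lemma 2, there are $C_B\ge1$ and $r_1\in(0,\Lambda]$ such that
$$M_1\le C_BM_0\qquad\text{for all }\Delta_\pi,\ v\in\mathcal U,\ r\le r_1.\tag{12}$$

Fix a point $(v,w,w')$. The ring of analytic germs at this point is Noetherian. Hence the ideal generated by all $u$-derivatives of the components of $\Delta$, including those of order zero, is generated by those of order at most some $\ell$. On a neighborhood of the point,
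$$\|\nabla_u^{\ell+1}\Delta\|\le C\sum_{j\le\ell}\|\nabla_u^j\Delta\|.$$
For nearby parameters and small $r\le1$, this gives $M_{\ell+1}\le Cr(M_0+\dots+M_\ell)$. We may take $\ell\ge1$. Substitute into (7) and absorb this term on the left to obtain $M_1\le2C_\ell M_0$. A finite cover of $\mathcal U\times\mathcal W\times\mathcal W$ proves (12).

(*Part 2.b: Choice of parameters.*) Put $\kappa=c_0/(4C_B)$. For $r\le r_1$, let $\mathcal N$ be a maximal $\kappa r$-separated subset of $\mathcal U$. Let $\mathcal N_0$ be a fixed $\kappa r_1$-net. With $R=3r$, a volume bound makes $N$ independent of $r$.

By Lemma 2(a) and (12),
$$\max_{\Omega(v,r)}\|\Delta_\pi\|\le2\max_{\mathcal N\cap\Omega(v,r)}\|\Delta_\pi\|.$$
The same argument with radius $r_1$, at every center, gives $D_\infty(\pi)\le2\max_{\mathcal N_0}\|\Delta_\pi\|$. Thus (A) and (B) hold with $\lambda=2(\bar\varepsilon+Ld)$.

Let $T$ be the least multiple of $\tau$ that is at least $a^{-1}\log\max\{2M,1/\rho\}$. Then $d\le C\delta$ and $\bar\varepsilon\le C\delta$. Condition (C) holds for $r=C'\delta^\alpha$, with $C'$ large and $\delta$ small. Since $\alpha\le1$, (3) proves the upper bound in (5). ∎

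### A.5 Proof of Theorem 4

Let $J_\ell g(x)$ be the Taylor polynomial of degree $\ell$ of $u\mapsto g(x+(u,0))$ at $u=0$. It belongs to a space $\mathcal V_\ell$ of dimension $p\binom{m+\ell}{m}$.

(*Part 1.a: Generic features.*) Fix $x$ and a unit vector $v$. The linear map $Q\mapsto J_\nu(\partial_vQ)(x)$ is onto $\mathcal V_\nu$. Hence the solutions $(Q,x,v)$ of
$$J_\nu(\partial_v(g_0+Q))(x)=0$$
form a manifold of codimension at least $2n$. The variables $(x,v)$ have dimension $2n-1$, so the projection of this manifold onto the $Q$-space has measure zero. Thus $J_\nu g$ is an immersion for almost every $Q$.

For $x\ne x'$, the map $Q\mapsto J_{\nu+1}Q(x)-J_{\nu+1}Q(x')$ is also onto. Indeed, take $Q=l^{\nu+2}Q_1$, where $l$ is affine, $l(x')=0$, $l(x)=1$ and $\deg Q_1\le\nu+1$. Since $\dim\mathcal V_{\nu+1}>2n$, the same count shows that $J_{\nu+1}g$ is injective for almost every $Q$.

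(*Part 1.b: The pass height.*) Fix $g$ with both properties. Given $\pi$, put $v=u^*(w,\theta)$, $x=h(v,w)$ and $x'=h(v,w')$. Then $x-x'=w-w'$. For $r\le1$, (7) gives
$$D_r(\pi)\ge cr^\ell\|J_\ell g(x)-J_\ell g(x')\|-Cr^{\ell+1}\|w-w'\|.\tag{13}$$

By compactness and the immersion property, there is $s_0>0$ such that $\|J_\nu g(x)-J_\nu g(x')\|\ge c\|w-w'\|$ whenever $\|w-w'\|\le s_0$. For these pairs and small $r$, (13) with $\ell=\nu$ gives $D_r\ge cr^\nu\|w-w'\|$. For the remaining pairs, injectivity, compactness and (13) with $\ell=\nu+1$ give $D_r\ge cr^{\nu+1}$.

At the end of any path in (4), $\|w-w'\|\ge2r$. Therefore $\mu(r)\ge cr^{\nu+1}$, and Theorem 3 proves (i).

(*Part 2.a: A persistent singularity.*) If $\nu=0$, claim (ii) follows from $\mu(r)\le Cr$. Assume $\nu\ge1$, so that $\dim\mathcal V_{\nu-1}\le2n-1$. Define
$$\Phi(x,v)=J_{\nu-1}(\partial_vg)(x).$$
We construct $g$ such that $\Phi(0,e_n)=0$ and the derivative of $\Phi$ at this point is onto. For surjectivity, it suffices that the $2n-1$ vectors
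$$J_{\nu-1}(\partial_j\partial_ng)(0)\quad(j\le n),\qquad J_{\nu-1}(\partial_jg)(0)\quad(j<n)\tag{14}$$
span $\mathcal V_{\nu-1}$. There are three cases.

*Case $\nu=1$.* Take $g=\sum_{j<n}x_ja_j+x_n\sum_{j\le n}x_jb_j$, with vectors $a_j,b_j$ that span $\mathbb R^p$.

*Case $\nu\ge2$, $m=n$.* The definition of $\nu$ forces $p=1$, $\nu=2$ and $n\ge2$. Take $g=x_1+x_n\|x\|^2$. The vectors (14) include nonzero multiples of $1,u_1,\dots,u_n$.

*Case $\nu\ge2$, $m<n$.* Write $\mathbf e_i$ for the basis vectors of $\mathbb R^p$, and take
$$g=A(x^{\rm a})+\mathbf e_1x_n\sum_{i\le m}x_i^\nu+\sum_{m<j<n}x_ja_j(x^{\rm a})+x_n\sum_{m<j\le n}x_jb_j(x^{\rm a}),$$
where $a_j,b_j\in\mathcal V_{\nu-1}$ and
$$A(u)=\begin{cases}\mathbf e_1\|u\|^2,&\nu\ge3,\\ \mathbf e_2\|u\|^2,&\nu=2,\ p\ge2,\\ u_1,&\nu=2,\ p=1.\end{cases}$$
Up to nonzero factors, the vectors (14) are $\mathbf e_1u_i^{\nu-1}$, $\partial_iA$, $a_j$ and $b_j$. The first two families consist of $2m$ independent vectors in the first two subcases, and span $\mathcal V_1$ in the third. The $2(n-m)-1$ free vectors $a_j,b_j$ can therefore complete a spanning set.

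In each case $\Phi(0,e_n)=0$. If $p<n$, add a small linear function of $x_1,\dots,x_{n-1}$ so that $\nabla g(0)$ has rank $p$. This preserves both required properties. If $m<n$, then compose $g$ with the shear $x\mapsto x-x_ne_1$. The shear fixes the actuated directions and moves the zero of $\Phi$ to $(0,e_n+e_1)$.

A zero with surjective derivative persists under $C^1$-small perturbations of $\Phi$. Hence every $g$ in a $C^{\nu+1}$-neighborhood of our example has such a zero $(\hat x,\hat v)$, with $\hat x$ in the interior of $\mathcal W$ and $\hat v^{\rm a}\ne0$. If $p<n$, we also have $\operatorname{rank}\nabla g(\hat x)=p$.

(*Part 2.b: A low path.*) The divided difference
$$s^{-1}\big(J_{\nu-1}g(x+sv)-J_{\nu-1}g(x)\big)=\int_0^1\Phi(x+tsv,v)\,dt$$
is smooth in $(x,v,s)$. By the implicit function theorem, it vanishes along a curve $(x(s),v(s),s)$ starting at $(\hat x,\hat v,0)$. Define
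$$\gamma(s)=\big(x(s),\ x(s)+sv(s),\ x(s)^{\rm a}\big).$$

The first disturbance has optimal input $0$ throughout. Also $D_\infty(\gamma(0))=0$, and $\operatorname{sep}(\gamma(s))\ge cs$ for small $s$. The derivatives of $\Delta_{\gamma(s)}$ of order less than $\nu$ vanish at $0$, and those of order $\nu$ are uniformly $O(s)$. Hence
$$D_r(\gamma(s))\le Csr^\nu.$$
Stop the path when its separation reaches $3r$, which happens at $s=O(r)$. This gives $\mu(r)\le Cr^{\nu+1}$. Theorem 2(i) yields $\mathcal E\ge c\varepsilon^{1/(\nu+1)}$.

(*Part 2.c: Drift can replace perception error.*) Let $p<n$. Suppose that a controller has error less than $r$ from frame $K$ onward. Discretize the same path as in Part 1 of Section A.3, now with steps at most $\rho\tau/2$. Supply the readings $y_{k+1}=G(u_k,w_{k+1})$. Lemma 1 applies to $w$, so $\|u_k\|\le r$ for $k\ge K$.

Since $g$ is a submersion near $\hat x$, there are vectors $\xi_{k+1}$ with
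$$G(u_k,w'_{k+1}+\xi_{k+1})=y_{k+1},\qquad\|\xi_{k+1}\|\le C_1r^{\nu+1}.$$
Through frame $K$ we take $\xi_k=0$, because $w_k=w_k'$ there.

If $r$ is small and $4C_1r^{\nu+1}\le\rho\tau$, the points $w_k'+\xi_k$ define an admissible disturbance. Lemma 1 applies to it with the same record. The two final optimizers are at least $3r-C_1r^{\nu+1}\ge2r$ apart, a contradiction. Thus $\mathcal E\ge c(\rho\tau)^{1/(\nu+1)}$. Together with Part 2.b, this proves (ii).

(*Part 3: Designed features.*) If $p<m$, the kernel of $\nabla g(0)$ contains a unit vector $v=(v^{\rm a},0)$. Along the path $(0,sv,0)$, $0\le s\le2r$, we have
$$\|\Delta(u)\|\le\int_0^s\|\nabla g((u,0)+tv)\,v\|\,dt\le Cr^2\qquad\text{for }\|u\|\le r.$$
Hence $\mu(r)\le Cr^2$, and Theorem 2(i) gives $\mathcal E\ge c\sqrt\varepsilon$.

For $g=\|x^{\rm a}\|^2$, the function $\Delta_\pi$ is affine, with gradient of norm $2\operatorname{sep}(\pi)$. Lemma 2(a) gives $D_r(\pi)\ge2c_0r\operatorname{sep}(\pi)$, so $\mu(r)\ge2c_0r^2$. Theorem 3 completes the proof of (iii). ∎
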